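\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}

\title{Global Optimization of Mean-Variance Team Stochastic Games with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
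We study the long-run mean-variance team stochastic game in which each of $N$ heterogeneous agents controls its own finite Markov decision process (MDP) and the common reward is the sum of the local rewards. Known methods either stop at local optima or solve problems of size exponential in $N$. We prove that the global optimum equals, up to $o(N)$, the sum of the values of $N$ ordinary average-reward MDPs. In these MDPs the variance is replaced by an explicit additive cost, which is determined by the complex discount factors at which no action changes any agent's discounted value. We construct a stationary policy that attains this sum, and hence the global optimum, within $O(N^{\alpha}(\log N)^{1-\alpha})$ for an explicit $\alpha\in[1/2,1)$. The policy solves one convex program with $O(N)$ variables per step. When the small MDPs have unique optimal policies, the reduction is either exact or has an error with exponent exactly $\alpha$. The exponents $1/2,2/3,4/5,6/7,\ldots$ all occur. In a system of many microgrids, the variance can be removed to leading order with no leading-order loss of mean.
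\end{abstract}

\section{Introduction}

Stochastic games \citep{shapley} describe several agents who jointly steer a Markov chain. When all agents receive the same reward, the game is a team stochastic game. This is the dynamic counterpart of the team problem of \citet{radner} and the usual model for cooperative multi-agent reinforcement learning. A team often cares about the steadiness of its reward as well as its size. A group of microgrids, for instance, wants to sell much power to the main grid while keeping the flow smooth. A natural criterion is then $J=\eta-\beta\zeta$, where $\eta$ and $\zeta$ are the steady-state mean and variance of the reward.

For one decision maker, this criterion was studied by \citet{filar} and \citet{sobel}. It is not additive, so it has no Bellman equation. \citet{xia} finds local optima by policy iteration. \citet{xiama} find the global optimum by solving a sequence of standard MDPs. For a team of $N$ different agents, each of those MDPs has exponentially many states and actions.

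\citet{huxia} introduced mean-variance team stochastic games (MV-TSGs). Their algorithm MV-MAPI updates one agent at a time and converges to a first-order stationary point, and they determine when such a point is a local Nash equilibrium or a local optimum. They leave global optimization open. The difference can be as large as the value itself: in Section~\ref{sec:energy}, MV-MAPI stops at a strict Nash equilibrium of value $0$ in a game whose optimum is about $N/2$. Risk-sensitive value decomposition methods \citep{qiu,shen} scale to larger teams, but they impose a factorized form and do not bound the distance to the optimum.

Large collections of MDPs are well understood when the objective is additive and the coupling comes from budget constraints \citep{whittle,weber}. Recent work treats fully heterogeneous systems \citep{zhang,narasimha} and obtains gaps below the central limit scale \citep{yan,hong}. \citet{akbarzadeh} add risk preferences for the individual arms. These results do not cover the variance of the \emph{total} reward. That variance is typically of order $N$, like the mean, but the fluid limit does not see it. Changing the actions of about $\sqrt N$ agents can therefore change $J$ at leading order.

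The closest ideas come from linear control. The least output variance of a linear plant with additive noise is determined by its delay and its non-minimum-phase zeros \citep{astrom,peterka}, and the limit of vanishing control cost goes back to \citet{kwakernaak}. \citet{meyn} steer a population of Markovian loads by a broadcast signal, linearize the mean-field dynamics, and note the benefit of a minimum-phase model. We borrow the factorization of zeros and the broadcast architecture from these works. We also use the shifted-plan argument of robust model predictive control \citep{chisci}. None of these works determines the optimum of a team with finite action sets, in which the actions also select the operating point and the noise.

This paper solves the global problem asymptotically for teams of independent subsystems with an additive reward, which is the structure of the application in \citet{huxia}. Some structure is necessary, since a general game can hide all its reward in one of $2^N$ joint actions. We make three contributions.

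First, we prove an exact decomposition of the variance that holds for every policy and every $N$ (Theorem~\ref{thm:identity}). It defines a local cost $c_i(s,a)$ for each agent. Let $G_N$ be the sum over agents of the optimal average rewards of the ordinary MDPs with rewards $r_i-\beta c_i$. The decomposition shows that the global optimum $J_N^*$ is at most $G_N$.

Second, we construct a stationary joint policy $\bm\mu_N$ with
\[
G_N-CN^{\alpha}(\log N)^{1-\alpha}\le J(\bm\mu_N)\le J_N^*\le G_N
\]
for an explicit $\alpha<1$ (Theorem~\ref{thm:main}). Thus dynamic programming, applied to one agent at a time, gives the optimal value of a large team. It also gives the whole efficient frontier.

Third, we show that $\alpha$ is the true exponent of $G_N-J_N^*$ under a uniqueness condition, unless this difference is zero (Theorem~\ref{thm:lower}). The exponent need not be $1/2$. Identical agents with two states and two actions already give $2/3$.

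Section~\ref{sec:setting} states the model. Section~\ref{sec:reduction} derives the decomposition. Section~\ref{sec:policy} constructs the policy and analyzes the gap. Section~\ref{sec:energy} treats energy management, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\subsection{Notations}

We write $[f]_t$ for the coefficient of $z^t$ in a power series $f$. Let $H^2$ be the Hilbert space of real power series with $\|f\|^2=\sum_t[f]_t^2<\infty$. By Parseval's identity, $\|f\|^2$ is the mean of $|f|^2$ on the unit circle. The backward shift is $Lf=(f-f(0))/z$. For $\varrho>1$, the norm $|f|_\varrho=\sum_t|[f]_t|\varrho^t$ is submultiplicative and dominates $\|f\|$. Let $\Rg\subset H^2$ be the ring of real rational functions with no pole in the closed unit disc. For a random element $X$ of $H^2$, we set $\Var X=\E\|X-\E X\|^2$. The letter $C$ denotes positive constants that may depend on $\beta$ and on the population of agents, but not on $N$.

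\section{Problem Setting}\label{sec:setting}

A \emph{local model} $M=(P,r)$ is an MDP on a fixed finite state space $\mathcal S$ with fixed finite action sets. Agent $i$ has the model $M_i=(P_i,r_i)$. Given the joint state $\bm s=(s_1,\ldots,s_N)$ and the joint action $\bm a$, the next local states $s_i'\sim P_i(\cdot|s_i,a_i)$ are independent. The common reward is
\[
R=\sum_{i=1}^N r_i(s_i,a_i).
\]
As in \citet{huxia}, a \emph{joint policy} is stationary and has the form $\bm\mu(\bm a|\bm s)=\prod_i\mu_i(a_i|\bm s)$. Agents observe the joint state and randomize independently. A \emph{local policy} is a map $d$ from $\mathcal S$ to actions. We denote its transition matrix and reward vector by $P_d$ and $r_d$.

A \emph{steady state} of $\bm\mu$ is the law of $(\bm s,\bm a,\bm s')$ when $\bm s$ has an invariant distribution. In a steady state we put
\[
\eta=\E R,\qquad \zeta=\Var R,\qquad J=\eta-\beta\zeta ,
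\]
where $\beta\ge0$ is fixed. From any initial state, the time-averaged law converges to a steady state, so these are the long-run quantities of \citet{huxia}. Let $J_N^*$ be the supremum of $J$ over all joint policies and their steady states. The guarantees for our policy hold in each of its steady states.

\begin{assumption}\label{as:ergodic}
The models $M_1,M_2,\ldots$ lie in a compact set $\M$. For every $M\in\M$ and every local policy $d$, the matrix $P_d$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}\label{as:population}
For every nonempty relatively open set $O\subset\M$,
\[
\liminf_{N\to\infty} N^{-1}\#\{i\le N:M_i\in O\}>0 .
\]
\end{assumption}

Assumption~\ref{as:population} holds for finitely many types in fixed proportions. It also holds almost surely when the models are drawn independently from any law with support $\M$, in which case no two agents need be alike. Both assumptions are in force throughout, except in Corollary~\ref{cor:grid}.

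Let $\pi^d$ be the stationary distribution of $P_d$, and let $\eta^d=\pi^dr_d$. A fixed power of $P_d$ has positive entries, and these are bounded below by compactness. Hence $\pi^d(s)\ge1/C$, and there is $\varrho>1$ such that
\begin{equation}\label{eq:mix}
|P_d^t(s'|s)-\pi^d(s')|\le C\varrho^{-2t}\qquad\text{for all }M,d,s,s',t.
\end{equation}
We may decrease $\varrho$ when convenient.

\section{Reduction to Single-Agent Problems}\label{sec:reduction}

We first identify the part of the variance that no joint policy can remove. This part turns out to be an additive cost.

\subsection{Analysis of Advantage Functions}

For a model $M$ and a local policy $d$, define the centered value, action-value and advantage functions with a complex discount factor $z$:
\begin{align*}
V^d(s)&=\sum_{t\ge0}z^t\big(P_d^tr_d(s)-\eta^d\big),\\
Q^d(s,a)&=r(s,a)-\eta^d+z\,PV^d(s,a),\qquad A^d(s,a)=Q^d(s,a)-V^d(s).
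\end{align*}
Here $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. We regard each of these as an element of $H^2$. By \eqref{eq:mix}, their coefficients are $O(\varrho^{-2t})$ and they are continuous in $M$ for the norm $|\cdot|_\varrho$. Note that $A^d(s,d(s))=0$.

We have $V^d=(I-zP_d)^{-1}(r_d-\eta^d)$, with the inverse taken on the functions of $\pi^d$-mean zero. By Cramer's rule all three functions lie in $\Rg$, and the numerator of $A^d(s,a)$ has degree at most $|\mathcal S|-1$. The next lemma, proved in Appendix~\ref{app:ideal}, shows that the common zeros of the advantages do not depend on $d$.

\begin{lemma}\label{lem:ideal}
The ideal $\mathcal I_M$ of $\Rg$ generated by the functions $A^d(s,a)$ does not depend on $d$. Moreover, $V^{d'}(s)-V^d(s)+\pi^{d'}V^d\in\mathcal I_M$ for all $d,d'$ and $s$.
\end{lemma}

\begin{definition}[Indifference Point]
A point $z_0$ with $|z_0|\le1$ is an indifference point if $A^d(s,a)$ vanishes at $z_0$ for all $M\in\M$ and all $(s,a)$. Its order is the least order of these zeros.
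\end{definition}

For $|z_0|<1$, this means that no agent can change its $z_0$-discounted value by changing its policy. For example, $0$ is an indifference point when rewards depend only on states. A random shock to such a value cannot be undone by any later action. It can only be spread over time.

We assume that some advantage function is not identically zero; Remark~\ref{rem:trivial} covers the other case. There are then at most $|\mathcal S|-1$ indifference points, counted with order, and they are symmetric under conjugation. Form the Blaschke product over those in the \emph{open} disc, repeated according to order:
\[
\theta(z)=\prod_{|z_0|<1}\frac{z-z_0}{1-\bar z_0z}.
\]
The empty product is $1$. Since $|\theta|=1$ on the circle, multiplication by $\theta$ is an isometry of $H^2$. Denote its adjoint by $f\mapsto\tilde f$, so that $[\tilde f]_t=\sum_j[\theta]_j[f]_{t+j}$. This map commutes with $L$, is bounded for $|\cdot|_\varrho$, and preserves the coefficient bound $O(\varrho^{-2t})$. Since $\mathcal I_M\subset\theta H^2$, we have $\tilde A^d=A^d/\theta$. Let $\Pi$ be the orthogonal projection onto the complement of $\theta H^2$.

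\begin{definition}[Irreducible Risk]
The irreducible risk of a model is
\[
c(s,a)=\Var\big(\Pi V^d(s')\big),\qquad s'\sim P(\cdot|s,a).
\]
Its residual reward is $\tilde r(s,a)=\langle Q^d(s,a),\theta\rangle$, the constant coefficient of $\tilde Q^d(s,a)$.
\end{definition}

By Lemma~\ref{lem:ideal}, $c$ does not depend on $d$. It is easy to compute. If $\theta=1$, then $c=0$. If $\theta$ has simple zeros $p_1,\ldots,p_n$, then $\|\Pi f\|^2=\bm f^*K^{-1}\bm f$, where $\bm f=(f(p_j))_j$ and $K_{jk}=(1-p_j\bar p_k)^{-1}$.

\subsection{Variance Decomposition}

Fix any local policies $d_1,\ldots,d_N$, which we call \emph{reference policies}. Write $\pi_i,V_i,Q_i,A_i,c_i,\tilde r_i$ for the quantities of $(M_i,d_i)$, and put $\tilde R=\sum_i\tilde r_i(s_i,a_i)$.

\begin{theorem}[Variance Decomposition Formula]\label{thm:identity}
For every $N$ and every steady state of every joint policy,
\[
\zeta=\sum_{i=1}^N\E\,c_i(s_i,a_i)+\Var\tilde R .
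\]
\end{theorem}

\begin{proof}
Every $f\in H^2$ satisfies
\begin{equation}\label{eq:pythagoras}
\|\Pi f\|^2+\langle f,\theta\rangle^2=f(0)^2+\|\Pi Lf\|^2,
\end{equation}
because both sides equal the squared distance from $f$ to $z\theta H^2$. For the left side, use $\theta H^2=\mathbb R\theta\oplus z\theta H^2$. For the right side, use $f=f(0)+zLf$.

Let $X=\sum_iV_i(s_i)$, $X'=\sum_iV_i(s_i')$ and $Y=\sum_iQ_i(s_i,a_i)$. Then $Y-X\in\theta H^2$, so $\Pi Y=\Pi X$. Also $LY=\E[X'|\bm s,\bm a]$ and $\langle Y,\theta\rangle=\tilde R$, while $Y(0)$ differs from $R$ by a constant. Apply \eqref{eq:pythagoras} to $Y-\E Y$ and take expectations:
\[
\Var(\Pi X)+\Var\tilde R=\zeta+\Var\big(\E[\Pi X'|\bm s,\bm a]\big).
\]
Since $X$ and $X'$ have the same law, the law of total variance gives $\zeta-\Var\tilde R=\E\Var(\Pi X'|\bm s,\bm a)$. The transitions are conditionally independent, so this conditional variance is $\sum_ic_i(s_i,a_i)$.
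\end{proof}

The \emph{surrogate MDP} of $M$ has transitions $P$ and reward $r-\beta c$. Let $g(M)$ be its optimal average reward. By the optimality equation for ergodic MDPs \citep[Chapter~8]{puterman}, there are a function $h$ and an optimal local policy $d_M$ such that
\[
\Delta(s,a):=g(M)+h(s)-r(s,a)+\beta c(s,a)-Ph(s,a)\ge0,
\]
with equality for $a=d_M(s)$. The function $h$ solves the Poisson equation of $d_M$, so \eqref{eq:mix} gives $\Delta\le C$. Define
\[
G_N=\sum_{i=1}^Ng(M_i).
\]

\begin{corollary}\label{cor:gap}
Every steady state satisfies
\begin{equation}\label{eq:gap}
G_N-J=\sum_{i=1}^N\E\,\Delta_i(s_i,a_i)+\beta\Var\tilde R .
\end{equation}
In particular, $J_N^*\le G_N$.
\end{corollary}

This follows from Theorem~\ref{thm:identity} and $\E h_i(s_i)=\E P_ih_i(s_i,a_i)$.

\begin{remark}\label{rem:trivial}
The only property of the policy used above is that $\bm s$ and $\bm s'$ have the same law. So the bound $G_N$ also applies to the limiting state-action frequencies of correlated and history-dependent policies. If all advantages vanish identically, the same proof works with $\theta=0$ and $\Pi=I$. Then $\tilde R=0$, and the policies $d_{M_i}$ attain $G_N$ exactly.
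\end{remark}

\section{Global Policy Optimization}\label{sec:policy}

By \eqref{eq:gap}, a policy is nearly optimal if few agents depart from $d_{M_i}$ and $\tilde R$ is nearly constant. We now show that both can be achieved at once, and then that the resulting exponent cannot be improved.

\subsection{Optimization Method}

Fix reference policies, and let $D=\#\{i:a_i\ne d_i(s_i)\}$. Put
\[
x=\sum_i\tilde V_i(s_i),\qquad y=\sum_i\tilde A_i(s_i,a_i),\qquad
w_i=\tilde V_i(s_i')-P_i\tilde V_i(s_i,a_i).
\]
Let $w^0$ be the sum of the $w_i$ over agents with $a_i=d_i(s_i)$, and $w^1$ the sum over the other agents. Since $P_i\tilde V_i=L\tilde Q_i$, the residual reward and the next value $x'$ of $x$ satisfy
\begin{equation}\label{eq:dyn}
\tilde R=(x+y)(0),\qquad x'=L(x+y)+w^0+w^1 .
\end{equation}
The coefficients of $x$ forecast the future values of $\tilde R$ under the reference policies, and $y$ is the change caused by the current departures. An \emph{innovation} is a value that $w_i$ can take with positive probability when $a_i=d_i(s_i)$.

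Let $z_1,z_2,\ldots$ be the indifference points on the unit circle, with orders $m_j$, and let
\[
q(z)=\prod_j(1-z/z_j)^{m_j}.
\]
Every $\tilde A_i(s,a)$ is divisible by $q$ in $\Rg$. Let $k_j\in\{0,\ldots,m_j\}$, equal at conjugate points, be such that every innovation vanishes at $z_j$ to order at least $k_j$. The choice $k_j=0$ is always valid. Set
\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{\frac12,\ \max_j\frac{2m_j}{2m_j+2k_j+1}\Big\},\qquad
\kappa=\frac1\alpha-1=\min\Big\{1,\ \min_j\frac{2k_j+1}{2m_j}\Big\}.
\end{equation}
The \emph{exponent of the population} is the value of $\alpha$ for the largest $k_j$ that are valid for all pairs $(M,d_M)$, $M\in\M$. It equals $1/2$ when no indifference point lies on the circle.

The team acts on $y$ through a fixed number of \emph{levers}. A lever $l$ consists of a set $I_l$ of agents, a state $s^l$ and an action $a^l$. Pulling it once means that one agent of $I_l$ in state $s^l$ takes action $a^l$. Its mean effect on $y$ is
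\[
B_l=\frac1{\bar n_l}\sum_{i\in I_l}\pi_i(s^l)\tilde A_i(s^l,a^l),\qquad \bar n_l=\sum_{i\in I_l}\pi_i(s^l).
\]
The following lemmas are proved in Appendices~\ref{app:levers} and~\ref{app:filter}. Their constants do not depend on the reference policies.

\begin{lemma}\label{lem:levers}
After decreasing $\varrho$, there are $\gamma>0$ and a finite set $\Lv$ with the following property. For all large $N$ and all reference policies, there are levers indexed by $\Lv$ and functions $\Gamma_l\in\Rg$ such that
\[
\bar n_l\ge\gamma N,\qquad |\Gamma_l|_\varrho\le C,\qquad \sum_{l\in\Lv}\Gamma_lB_l=q .
\]
\end{lemma}

\begin{lemma}\label{lem:filter}
There are constants $C,C_0$ such that for every $\delta\in(0,1]$ there are $F_l\in\Rg$ with
\[
\Big\|f+\sum_lB_lF_lf\Big\|^2\le C\delta^{\kappa}\qquad\text{for every innovation }f .
\]
Moreover, the numbers $\sigma_t=\max_{l,f}|[F_lf]_t|$, where $f$ ranges over the innovations of the $N$ agents, satisfy
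\[
\sum_t\sigma_t^2\le C_0\delta^{\kappa-1},\qquad \sigma_t\le C\delta^{-C}\big(1+\sqrt\delta/C\big)^{-t}.
\]
\end{lemma}

Thus an innovation $f$ is almost cancelled by pulling lever $l$ an extra $[F_lf]_t$ times, $t$ steps later. These numbers can be negative, so we add them to a baseline of $b$ pulls per step. We choose
\begin{equation}\label{eq:param}
\begin{gathered}
\delta=\Big(\frac{\log N}{N}\Big)^{\alpha},\qquad b=6\sqrt{C_0}\,N^{\alpha}(\log N)^{1-\alpha},\qquad \lambda=\frac{6\log N}{b},\\
\omega_t=\exp\Big(\sum_{j<t}\big(\tfrac12\lambda^2N\sigma_j^2+\varrho^{-j}\big)\Big).
\end{gathered}
\end{equation}
The baseline shifts $x$ by $\bar x=b\sum_l\sum_{t\ge1}L^tB_l$. With $\xi=x-\bar x$, the team plans its extra pulls by solving
\begin{equation}\label{eq:plan}
\Phi(\xi)=\min_{U}\ \Big\|\xi+\sum_lB_lU_l\Big\|^2+\sum_l\sum_{t<N}\omega_t\big(\cosh(\lambda[U_l]_t)-1\big)
\end{equation}
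over real polynomials $U_l$ of degree less than $N$. This is a smooth, strongly convex program in $|\Lv|N$ variables.

Finally, let $n_l$ be the number of agents of $I_l$ currently in state $s^l$, and let $\hat B_l$ be the average of $\tilde A_i(s^l,a^l)$ over them. Call $\bm s$ \emph{regular} if $n_l\ge\gamma N/2$ and $|\hat B_l-B_l|_\varrho\le(\log N)^{-2}$ for all $l$. Algorithm~\ref{alg} defines the policy.

\medskip
\begin{algorithm}[H]
\caption{Hedging policy for reference policies $d_1,\ldots,d_N$}\label{alg}
Observe $\bm s$ and compute $\xi$, $n_l$ and $\hat B_l$.

\eIf{$\bm s$ is not regular}{
Every agent $i$ takes the action $d_i(s_i)$.
}{
Solve \eqref{eq:plan} and set $u_l=U_l(0)$.

Set $v_l=b+u_l+\tau\Gamma_l(0)$, where the number $\tau$ is determined by $\sum_lv_l\hat B_l(0)=\sum_l(b+u_l)B_l(0)$.

Independently of the others, each agent $i$ selects at most one lever. It selects $l$ with probability $v_l/n_l$ if $i\in I_l$ and $s_i=s^l$, and then takes $a^l$. If it selects none, it takes $d_i(s_i)$.
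}
\end{algorithm}
\medskip

The policy has no memory. Besides its own state, an agent needs only the $|\Lv|$ probabilities $v_l/n_l$. The next proposition is proved in Appendix~\ref{app:hedge}.

\begin{proposition}\label{prop:hedge}
For all large $N$ and all reference policies, Algorithm~\ref{alg} defines a joint policy. In each of its steady states, $\E D\le Cb$ and $\Var\tilde R\le Cb$.
\end{proposition}

\begin{theorem}[Global Optimality]\label{thm:main}
Let $\alpha$ be the exponent of the population, and let $\bm\mu_N$ be Algorithm~\ref{alg} with $d_i=d_{M_i}$. For all large $N$,
\[
G_N-CN^{\alpha}(\log N)^{1-\alpha}\le J(\bm\mu_N)\le J_N^*\le G_N .
\]
In particular, if the models are drawn independently from a law $\nu$ with support $\M$, then $J_N^*/N\to\int g\,\mathrm d\nu$ almost surely.
\end{theorem}

\begin{proof}
With these reference policies, $\sum_i\Delta_i(s_i,a_i)\le CD$. Apply Proposition~\ref{prop:hedge} to \eqref{eq:gap}. The last claim is the law of large numbers for the continuous function $g$.
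\end{proof}

\begin{remark}
Two cases are especially simple. If there is no indifference point in the open disc, then $c=0$, and for every $\beta$ the team earns its risk-neutral optimum up to $o(N)$. If the only one is a simple point at $0$, then $r$ depends only on the state and $c(s,a)$ is the variance of the next reward $r(s')$.
\end{remark}

\begin{remark}
No step enumerates joint states or joint actions. By Lemma~\ref{lem:levers}, a large team has the same indifference points as $\M$, so they can be read from the greatest common divisor of the numerators of its advantage functions. The policies $d_{M_i}$ come from $N$ MDPs with $|\mathcal S|$ states each.
\end{remark}

The same argument gives the efficient frontier. Let $\mathcal P_N$ be the convex hull of the points $\sum_i\sum_s\pi_i(s)\big(r_i(s,d_i(s)),c_i(s,d_i(s))\big)$ over all reference policies.

\begin{corollary}
For every steady state there is $\zeta_0\le\zeta$ with $(\eta,\zeta_0)\in\mathcal P_N$. Conversely, every point of $\mathcal P_N$ is within $o(N)$ of the pair $(\eta,\zeta)$ of some joint policy, uniformly over $\mathcal P_N$.
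\end{corollary}

\begin{proof}
In a steady state, the law of $(s_i,a_i)$ satisfies the balance equations of $M_i$. It is therefore a mixture of the stationary laws of local policies \citep[Section~8.8]{puterman}, and Theorem~\ref{thm:identity} gives the first claim. By the Shapley--Folkman lemma, a point of $\mathcal P_N$ can be represented with mixtures for at most two agents. So it is within $C$ of the point given by one choice of reference policies. Run Algorithm~\ref{alg} with these policies and $k_j=0$. The second claim follows from Theorem~\ref{thm:identity}, Proposition~\ref{prop:hedge} and Lemma~\ref{lem:moment} in the appendix.
\end{proof}

\subsection{Analysis of the Optimality Gap}

An indifference point on the circle is a frequency at which all actions lose their effect. Noise near that frequency can be cancelled, but only by many departures from the reference policies. The next theorem shows that \eqref{eq:alpha} measures this cost correctly. It is proved in Appendix~\ref{app:lower}.

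\begin{theorem}[Sharpness of the Exponent]\label{thm:lower}
Let $\beta>0$, and suppose that the surrogate MDP of each $M\in\M$ has exactly one optimal local policy. If all innovations of all pairs $(M,d_M)$ are zero, then $J_N^*=G_N$. Otherwise, for all large $N$,
\[
C^{-1}N^{\alpha}\le G_N-J_N^*\le CN^{\alpha}(\log N)^{1-\alpha},
\]
where $\alpha$ is the exponent of the population.
\end{theorem}

\begin{example}
Let the agents be identical. The state lists the last $m$ bits $s^{(1)},\ldots,s^{(m)}$, most recent first. The action $a\in\{1/3,2/3\}$ is the probability that the next bit is $1$. Given a polynomial $p$ of degree $m$ with $p(0)=1$, let $r(s,a)=a+\sum_{j=1}^m[p]_js^{(j)}$. For the policy $d\equiv2/3$,
\[
V^d(s)=\sum_{j=1}^m\big(s^{(j)}-\tfrac23\big)L^jp,\qquad A^d(s,a)=\big(a-\tfrac23\big)p .
\]
So the indifference points are the zeros of $p$ in the closed disc. The average reward of any local policy is $p(1)\E a$.

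For $p=1+\vartheta z$ with $\vartheta>0$, we get $c=\frac29\max(\vartheta^2-1,0)$, and hence
\[
\lim_{N\to\infty}J_N^*/N=\tfrac23(1+\vartheta)-\tfrac29\beta\max(\vartheta^2-1,0).
\]

For $p=(1+z)^m$, we have $c=0$, and $d$ is the unique optimal local policy. The innovations are nonzero multiples of $Lp$, which equals $1$ at $z=-1$. Thus $\alpha=2m/(2m+1)$. For every $\beta>0$,
\[
J_N^*=\tfrac23\,2^mN-N^{2m/(2m+1)+o(1)}.
\]
\end{example}

\section{Applications in Energy Management}\label{sec:energy}

\subsection{Generators with Curtailment}

Let the states $s_i$ be independent fair bits, redrawn at each step, that represent generated power. Let $a_i\in\{0,1\}$ be the power dumped, so that $r_i=s_i-a_i$. The advantage of dumping is the constant $-1$. Hence there is no indifference point, and Theorem~\ref{thm:main} gives
\[
J_N^*=N/2-O\big(\sqrt{N\log N}\big).
\]

Local optimization can lose all of this value. Let $\beta>2$ and consider the joint policy $a_i=s_i$, for which $R=0$ and $J=0$. Suppose one agent deviates, so that $R=\pm1$ with probabilities $p_\pm\le1/2$. Then
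\[
J=p_+-p_--\beta\big(p_++p_--(p_+-p_-)^2\big).
\]
This is convex in $(p_+,p_-)$ and negative at the three nonzero corners of $[0,1/2]^2$. So the policy is a strict Nash equilibrium. The mean-variance advantage used by MV-MAPI equals $\pm1-\beta<0$ for every unilateral change of action. Both MV-MAPI and its modified version therefore stop at this policy.

The example also shows that the logarithm in Theorem~\ref{thm:main} cannot be removed in general. Let $\beta>0$ and $S=\sum_is_i$, so that $R\le S$. If $\eta\ge N/2-\frac14\sqrt{N\log N}$, then the moderate deviation estimate for the binomial law gives
\[
\zeta\ge N\,\mathbb P\big(S\le\eta-\sqrt N\big)\ge N^{7/8-o(1)} .
\]
Hence $N/2-J_N^*\ge\frac14\sqrt{N\log N}$ for large $N$.

\subsection{Multiple Microgrid Systems}

In the model of \citet{huxia}, the state of a microgrid consists of its wind power, its load and its storage level. Wind and load follow ergodic chains that are independent within and across microgrids. The action sets the discharge of the storage and the amount of wind power curtailed. The local reward is wind minus load plus discharge minus curtailment. Let $\bar\eta$ be the mean wind power minus the mean load of one microgrid.

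\begin{corollary}\label{cor:grid}
For $N$ such microgrids and every $\beta\ge0$,
\[
N\bar\eta-C\sqrt{N\log N}\le J_N^*\le N\bar\eta
\]
for all large $N$. The lower bound is attained by Algorithm~\ref{alg} with one lever, and this policy has $\zeta\le C\sqrt{N\log N}$.
\end{corollary}

\begin{proof}
The mean discharge is zero in every steady state. So $\eta$ equals $N\bar\eta$ minus the mean curtailment, which gives the upper bound.

Assumption~\ref{as:ergodic} fails here, because a storage unit can stay idle forever. However, the proofs of Lemma~\ref{lem:filter} and Proposition~\ref{prop:hedge} use the assumptions only through \eqref{eq:mix} for the reference policies and through the conclusion of Lemma~\ref{lem:levers}. We verify both, with $\theta=q=1$. Let the reference policy discharge as much as allowed and never curtail. The storage is then empty after a bounded time, so \eqref{eq:mix} holds. Let the lever consist of all agents, a state with empty storage and positive wind, and the action that leaves the storage empty and curtails an amount $v>0$. Then $B=-v$, and we can take $\Gamma=-1/v$.

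Now $\alpha=1/2$ and $\tilde R-R$ is constant. Proposition~\ref{prop:hedge} bounds both $\zeta$ and the mean curtailment $v\,\E D$ by $C\sqrt{N\log N}$.
\end{proof}

This policy never charges the storage. When the microgrids are independent and curtailment is allowed, storage can therefore add at most $O(\sqrt{N\log N})$ to the optimal value.

\section{Conclusion}\label{sec:conclusion}

For large teams of independent subsystems, the mean-variance problem reduces to one ordinary MDP per agent. The indifference points inside the unit disc determine the risk that the team must bear. Those on the circle determine the cost of removing the rest. A stationary policy in which a vanishing fraction of the agents hedge for the others is globally optimal to leading order.

Several questions remain. Our constants depend on the population and are not uniform near models where the indifference points change. Theorem~\ref{thm:lower} leaves a logarithmic factor open and does not cover ties in the surrogate MDPs. We have also assumed known models and independent shocks. A shock shared by all agents can create variance of order $N^2$ and requires a different analysis.

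\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:ideal}}\label{app:ideal}

Let $\mathcal I^d$ be the ideal generated by the functions $A^d(s,a)$, and put $f(s)=A^d(s,d'(s))$. By definition,
\[
r_{d'}=\eta^d+f+(I-zP_{d'})V^d .
\]
The matrix $W=\sum_tz^t(P_{d'}^t-\bm1\pi^{d'})$ has entries in $\Rg$. It annihilates constants and satisfies $W(I-zP_{d'})=I-\bm1\pi^{d'}$. Applying $W$ and $\pi^{d'}$ to the display gives
\[
V^{d'}=V^d-\pi^{d'}V^d+Wf,\qquad \eta^{d'}=\eta^d+\pi^{d'}f+(1-z)\pi^{d'}V^d .
\]
The entries of $Wf$ lie in $\mathcal I^d$, which proves the second claim. Substituting both identities into the definition of $A^{d'}$ gives
\[
A^{d'}(s,a)=A^d(s,a)-\pi^{d'}f+z\,P(Wf)(s,a)-(Wf)(s)\in\mathcal I^d .
\]
So $\mathcal I^{d'}\subset\mathcal I^d$, and equality follows by symmetry. \qed

\subsection{Proof of Lemma~\ref{lem:levers}}\label{app:levers}

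We first record a division estimate. Let $|f|_\varrho<\infty$ and $f(z_0)=0$ with $|z_0|=1$. The $t$-th coefficient of $f/(1-z/z_0)$ is $-\sum_{j>t}[f]_jz_0^{j-t}$. Hence
\begin{equation}\label{eq:division}
\big|f/(1-z/z_0)\big|_\varrho\le|f|_\varrho/(\varrho-1).
\end{equation}

For a model $M$, write $H^{M,d}(s,a)=A^d(s,a)/(\theta q)\in\Rg$. By \eqref{eq:division}, this function is continuous in $M$ for the norm $|\cdot|_\varrho$. Let $Z_M$ be the set of common zeros of these functions, over all $(s,a)$, in the closed disc. It is closed, and by Lemma~\ref{lem:ideal} it does not depend on $d$. By the definition of $\theta$ and $q$, the sets $Z_M$, $M\in\M$, have empty intersection. By compactness of the disc, the same holds for finitely many models $M^1,\ldots,M^n$.

Let $\Lv$ be the set of triples $l=(j,s,a)$ with $j\le n$. Fix local policies $d^1,\ldots,d^n$ and put $H_l=H^{M^j,d^j}(s,a)$. The greatest common divisor of the numerators of the $H_l$ has no zero in the closed disc, so it is invertible in $\Rg$. Euclid's algorithm therefore gives $\Gamma_l^0\in\Rg$ with $\sum_l\Gamma_l^0H_l=1$.

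There are finitely many choices of $(d^j)$. After decreasing $\varrho$, we thus have $\sum_l|\Gamma_l^0|_\varrho\le C_1$ for all of them. Choose neighborhoods $O_j$ of $M^j$ such that
\[
|H^{M,d}(s,a)-H^{M^j,d}(s,a)|_\varrho\le\frac1{2C_1}\qquad\text{for all }M\in O_j\text{ and all }d,s,a .
\]

Now let $d^j$ be the most frequent reference policy among the agents with $M_i\in O_j$. For $l=(j,s,a)$, let $I_l$ consist of those among these agents who use $d^j$, and let $(s^l,a^l)=(s,a)$. Assumption~\ref{as:population} and the bound $\pi_i(s)\ge1/C$ give $\bar n_l\ge\gamma N$ for large $N$.

Each $B_l/q$ is a convex combination of functions within $1/(2C_1)$ of $H_l$. So $K=\sum_l\Gamma_l^0B_l/q$ satisfies $|K-1|_\varrho\le1/2$, and therefore $|1/K|_\varrho\le2$. Take $\Gamma_l=\Gamma_l^0/K$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Put $\epsilon_j=\delta^{1/(2m_j)}$ and define
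\[
\nu_j=\frac{z_j-z}{(1+\epsilon_j)z_j-z},\qquad \chi_j=(1-\nu_j^{m_j})^{m_j+1},\qquad \psi=\prod_j(1-\chi_j),\qquad F_l=-\Gamma_l\,\frac{\psi}{q}.
\]
The function $1-\chi_j$ equals $\nu_j^{m_j}$ times a fixed polynomial in $\nu_j$. Together with conjugate symmetry, this shows that $\psi/q\in\Rg$. By Lemma~\ref{lem:levers},
\[
f+\sum_lB_lF_lf=(1-\psi)f .
\]

On the unit circle write $\tau_j=|z-z_j|$. Then $|(1+\epsilon_j)z_j-z|^2=\epsilon_j^2+(1+\epsilon_j)\tau_j^2$. It follows that $|\nu_j|\le C\tau_j/(\tau_j+\epsilon_j)$ and $|1-\nu_j|\le C\epsilon_j/(\tau_j+\epsilon_j)$. Hence, on the circle,
\[
|1-\psi|\le C\sum_j\Big(\frac{\epsilon_j}{\tau_j+\epsilon_j}\Big)^{m_j+1},\qquad |\psi/q|\le C\prod_j(\tau_j+\epsilon_j)^{-m_j}.
\]
Let $q_1=\prod_j(1-z/z_j)^{k_j}$. By \eqref{eq:division}, every innovation satisfies $|f/q_1|_\varrho\le C$. In particular, $|f|\le C\tau_j^{k_j}$ on the circle for each $j$. Since $k_j\le m_j$,
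\[
\|(1-\psi)f\|^2\le C\sum_j\int_0^\infty\tau^{2k_j}\Big(\frac{\epsilon_j}{\tau+\epsilon_j}\Big)^{2m_j+2}\mathrm d\tau\le C\sum_j\epsilon_j^{2k_j+1}\le C\delta^\kappa .
\]

Next, $F_lf=-(\psi q_1/q)(\Gamma_lf/q_1)$, and the $t$-th coefficient of the second factor is at most $C\varrho^{-t}$ in absolute value, uniformly in $l$ and $f$. Young's convolution inequality gives $\sum_t\sigma_t^2\le C\|\psi q_1/q\|^2$. The points $z_j$ are distinct, so
\[
\|\psi q_1/q\|^2\le C+C\sum_j\int_0^2\frac{\tau^{2k_j}\,\mathrm d\tau}{(\tau+\epsilon_j)^{2m_j}}\le C+C\sum_{j:\,k_j<m_j}\epsilon_j^{2k_j+1-2m_j}\le C\delta^{\kappa-1}.
\]

Finally, $\epsilon_j\ge\sqrt\delta$. On the disc $|z|\le1+\min(\frac12,\varrho-1)\sqrt\delta$, the denominator of each $\nu_j$ therefore has modulus at least $\sqrt\delta/2$. So $|F_lf|\le C\delta^{-C}$ there, and Cauchy's estimate gives the bound on $\sigma_t$. If there is no point $z_j$, then $\psi=q=1$ and all the estimates hold with empty sums. \qed

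\subsection{Proof of Proposition~\ref{prop:hedge}}\label{app:hedge}

We need a moment bound that holds for every joint policy.

\begin{lemma}\label{lem:moment}
Let $f_i:\mathcal S\to[-1,1]$ and $p\ge1$. In every steady state,
\[
\Big\|\sum_i\big(f_i(s_i)-\pi_if_i\big)\Big\|_{L^p}\le C_p\Big(\sqrt N+\big\|\E[D|\bm s]\big\|_{L^p}\Big).
\]
\end{lemma}

\begin{proof}
Let $S_t(\bm s)=\sum_i\big((P_i)_{d_i}^tf_i(s_i)-\pi_if_i\big)$. By \eqref{eq:mix}, its summands are bounded by $C\varrho^{-2t}$. Hence
\[
\big|\E[S_t(\bm s')|\bm s]-S_{t+1}(\bm s)\big|\le C\varrho^{-2t}\,\E[D|\bm s].
\]
Given $\bm s$, the next local states are independent. By Hoeffding's inequality, $S_t(\bm s')-\E[S_t(\bm s')|\bm s]$ has $L^p$ norm at most $C_p\varrho^{-2t}\sqrt N$. Since $\bm s'$ and $\bm s$ have the same law,
\[
\|S_t\|_{L^p}\le\|S_{t+1}\|_{L^p}+C_p\varrho^{-2t}\big(\sqrt N+\|\E[D|\bm s]\|_{L^p}\big).
\]
Sum over $t$ and use $S_t\to0$.
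\end{proof}

Since $\alpha\kappa=1-\alpha$, the parameters \eqref{eq:param} satisfy $\lambda^2NC_0\delta^{\kappa-1}=\log N$. Consequently,
\begin{equation}\label{eq:sizes}
N\delta^\kappa\le Cb,\qquad \omega_N\le C\sqrt N\le Cb,\qquad b=o(N).
\end{equation}
Throughout the proof, $N$ is large.

\medskip\noindent\emph{Step 1: the policy is well defined.}
In every state $\|\xi\|\le CN$, and the plan $U=0$ gives $\Phi(\xi)\le CN^2$. So $\cosh(\lambda u_l)-1\le CN^2$, which implies $|u_l|\le3\log N/\lambda=b/2$.

In a regular state, $\sum_l\Gamma_l(0)\hat B_l(0)=1+O((\log N)^{-2})$, because $q(0)=1$. Thus $\tau$ exists, is unique, and satisfies $|\tau|\le Cb(\log N)^{-2}$. It follows that $0\le v_l\le2b$. The selection probabilities of an agent sum to at most $4|\Lv|b/(\gamma N)\le1$. In every state,
\begin{equation}\label{eq:D}
\E[D|\bm s]\le2|\Lv|b .
\end{equation}

\medskip\noindent\emph{Step 2: irregular states are rare.}
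Fix a steady state. Lemma~\ref{lem:moment} and \eqref{eq:D} give $\|n_l-\bar n_l\|_{L^p}\le C_pb$. Next consider
\[
T_l=\sum_{i\in I_l}\bm1\{s_i=s^l\}\big(\tilde A_i(s^l,a^l)-B_l\big),
\]
which equals $n_l(\hat B_l-B_l)$ when $n_l>0$. By the definition of $B_l$, the sum becomes zero when each indicator is replaced by $\pi_i(s^l)$. The $t$-th coefficients of the summands are $O(\varrho^{-2t})$. Apply Lemma~\ref{lem:moment} to each coefficient and sum with weights $\varrho^t$. This shows that $|T_l|_\varrho$ has $L^p$ norm at most $C_pb$.

In an irregular state, some $l$ has $|n_l-\bar n_l|>\gamma N/2$ or $|T_l|_\varrho>\gamma N/(2\log^2N)$. By Markov's inequality,
\begin{equation}\label{eq:rare}
\mathbb P(\bm s\text{ is not regular})\le C_p\big(b\log^2N/N\big)^p\le N^{-2}
\end{equation}
for a large fixed $p$, since $\alpha<1$.

\medskip\noindent\emph{Step 3: one step from a regular state.}
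Fix a regular $\bm s$. In Steps 3 and 4, expectations are conditional on $\bm s$. Let $U$ solve \eqref{eq:plan}, and put
\[
e=\xi+\sum_lB_lU_l,\qquad y^\circ=y-\E y,\qquad \varepsilon=\sum_lv_l\hat B_l-\sum_l(b+u_l)B_l .
\]
We have $\E y=\sum_lv_l\hat B_l$. The function $\varepsilon$ is divisible by $q$, vanishes at $0$ by the choice of $\tau$, and satisfies $|\varepsilon|_\varrho\le Cb(\log N)^{-2}$. By \eqref{eq:division}, the functions $E_l=\Gamma_l\varepsilon/(zq)$ therefore satisfy
\begin{equation}\label{eq:E}
\sum_lB_lE_l=L\varepsilon,\qquad \lambda|E_l|_\varrho\le C/\log N\le1 .
\end{equation}
The actions are independent, and only departing agents contribute to $y$. So \eqref{eq:D} gives $\E\|y^\circ\|^2\le Cb$.

Define the constant $R_0=\bar x(0)+b\sum_lB_l(0)$. From \eqref{eq:dyn} and $\bar x=L(\bar x+b\sum_lB_l)$ we obtain
\[
\tilde R-R_0=e(0)+y^\circ(0),\qquad \xi'=L\Big(\xi+\sum_lu_lB_l+\varepsilon+y^\circ\Big)+w^0+w^1 .
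\]
In particular,
\begin{equation}\label{eq:output}
\E(\tilde R-R_0)^2\le e(0)^2+Cb .
\end{equation}

\medskip\noindent\emph{Step 4: the drift of $\Phi$.}
At the next state consider the plan
\[
U_l'=LU_l+F_lw^0-E_l .
\]
Using $L(B_lU_l)=u_lLB_l+B_lLU_l$ and \eqref{eq:E}, we find
\[
e':=\xi'+\sum_lB_lU_l'=Le+Ly^\circ+w^1+\Big(w^0+\sum_lB_lF_lw^0\Big).
\]
Given $\bm a$, the $w_i$ are independent and centered. So the last three terms have mean zero. Their second moments are at most $Cb$, $Cb$ and $CN\delta^\kappa$, by \eqref{eq:D} and Lemma~\ref{lem:filter}. With \eqref{eq:sizes}, this gives
\begin{equation}\label{eq:quad}
\E\|e'\|^2\le\|e\|^2-e(0)^2+Cb .
\end{equation}

Given $\bm a$, the number $[F_lw^0]_t$ is a sum of at most $N$ independent centered terms, each bounded by $\sigma_t$. Hoeffding's lemma gives $\E\exp(\pm\lambda[F_lw^0]_t)\le\exp(\frac12\lambda^2N\sigma_t^2)$. Also $\lambda|[E_l]_t|\le\varrho^{-t}$ by \eqref{eq:E}. By the definition of the weights,
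\[
\omega_t\,\E\cosh(\lambda[U_l']_t)\le\omega_{t+1}\cosh(\lambda[U_l]_{t+1}).
\]
Subtract $\omega_t$ and sum over $t<N$. Since $[U_l]_N=0$,
\begin{equation}\label{eq:pen}
\E\sum_{t<N}\omega_t\big(\cosh(\lambda[U_l']_t)-1\big)\le\sum_{t<N}\omega_t\big(\cosh(\lambda[U_l]_t)-1\big)+\omega_N .
\end{equation}

To make $U'$ admissible in \eqref{eq:plan}, we delete its coefficients of index $t\ge N$. They are bounded by $N\sigma_t+b\varrho^{-t}$. Since $\delta\ge1/N$, Lemma~\ref{lem:filter} shows that the sum of these bounds is at most $N^C\exp(-\sqrt N/C)$. As $\|e'\|\le CN$, the deletion changes $\|e'\|^2$ by at most $1$. Combining \eqref{eq:sizes}, \eqref{eq:output}, \eqref{eq:quad} and \eqref{eq:pen}, we conclude that in every regular state
\[
\E\big[\Phi(\xi')-\Phi(\xi)+(\tilde R-R_0)^2\,\big|\,\bm s\big]\le Cb .
\]

\medskip\noindent\emph{Step 5: averaging.}
In an irregular state, the same conditional expectation is at most $CN^2$. Average over the steady state, using \eqref{eq:rare} and $\E\Phi(\xi')=\E\Phi(\xi)$. This gives $\Var\tilde R\le\E(\tilde R-R_0)^2\le Cb$. The bound on $\E D$ follows from \eqref{eq:D}. \qed

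\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $d_i=d_{M_i}$. Extend any steady state to a stationary process indexed by $t\in\mathbb Z$, and let $w_t^0,w_t^1$ refer to the transition from time $t-1$ to time $t$. All coefficients decay geometrically, so iterating \eqref{eq:dyn} gives
\begin{equation}\label{eq:ma}
\tilde R_t=\sum_{j\ge0}\big[w^0_{t-j}+w^1_{t-j}+y_{t-j}\big]_j .
\end{equation}
If all innovations are zero and every agent follows $d_i$, then $\tilde R=0$, and \eqref{eq:gap} gives $J=G_N$.

Suppose now that some innovation is nonzero. The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix a steady state of any joint policy and put $\G=G_N-J$. We may assume $\G\le N^\alpha$.

\medskip\noindent\emph{Step 1: a small gap forces few departures.}
The surrogate average reward of each local policy is continuous in $M$. Hence the unique maximizer $d_M$ is locally constant, and $\Delta$ is continuous in $M$. If $\Delta(s,a)=0$ for some $a\ne d_M(s)$, then switching to $a$ in state $s$ gives a second optimal policy. By compactness, $\Delta(s,a)\ge1/C$ for all $M$ and all $a\ne d_M(s)$. So \eqref{eq:gap} yields
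\begin{equation}\label{eq:small}
\E D\le C\G,\qquad \Var\tilde R\le C\G .
\end{equation}

\medskip\noindent\emph{Step 2: testing $\tilde R$ at one frequency.}
We choose $z_0$ on the unit circle and integers $m,k\ge0$ such that, over all pairs $(M,d_M)$:
\begin{itemize}
\item every $\tilde A(s,a)$ vanishes at $z_0$ to order at least $m$;
\item every innovation vanishes at $z_0$ to order at least $k$, and some innovation has order exactly $k$.
\end{itemize}
If $\alpha>1/2$, take the triple $(z_j,m_j,k_j)$ that attains the maximum in \eqref{eq:alpha}. It has $k_j<m_j$, so the order $k_j$ is attained. If $\alpha=1/2$, take $m=k=0$ and a point at which some innovation is nonzero.

Fix a smooth real function $\varphi\not\equiv0$ supported in $[0,1]$. For $T\ge1$ and $n\in\mathbb Z$, define
\[
\ell_n(f)=\sum_{j\ge0}z_0^{n+j}\varphi\Big(\frac{n+j}T\Big)[f]_j,\qquad \varpi_n=\min(1,\varrho^n)\,\bm1\{n\le T\}.
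\]
Then $\sum_n\varpi_n\le CT$. From now on, constants do not depend on $T$.

Suppose that $[f]_j=O(\varrho^{-2j})$ and that $f$ vanishes at $z_0$ to order at least $p$. Then $\sum_jj^iz_0^j[f]_j$ equals $0$ for $i<p$, and equals $z_0^pf^{(p)}(z_0)$ for $i=p$. Expand $\varphi$ to order $p$ at $n/T$. The remainder is $O((j/T)^{p+1})$, and it vanishes if $n>T$ or $n+j<0$. Therefore
\begin{equation}\label{eq:taylor}
\Big|\ell_n(f)-\frac{z_0^{n+p}f^{(p)}(z_0)}{p!\,T^p}\,\varphi^{(p)}(n/T)\Big|\le\frac{C\varpi_n}{T^{p+1}},\qquad |\ell_n(f)|\le\frac{C\varpi_n}{T^{p}} .
\end{equation}

By \eqref{eq:ma},
\[
\sum_tz_0^t\varphi(t/T)\tilde R_t=Z_0+Z_1+Z_2,
\]
where $Z_0=\sum_n\ell_n(w_n^0)$, $Z_1=\sum_n\ell_n(w_n^1)$ and $Z_2=\sum_n\ell_n(y_n)$. When ordered by time and then by agent, the terms of $Z_0$ and of $Z_1$ are martingale differences. In particular, both sums are centered.

By \eqref{eq:small}, the left side minus its mean has $L^1$ norm at most $CT\sqrt\G$. By \eqref{eq:small} and \eqref{eq:taylor} with $p=0$, we have $\E|Z_1|^2\le CT\G$. With $p=m$, we have $\E|Z_2|\le CT^{1-m}\G$. Subtracting means from the identity gives
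\begin{equation}\label{eq:Zupper}
\E|Z_0|\le C\big(T\sqrt\G+T^{1-m}\G\big).
\end{equation}

\medskip\noindent\emph{Step 3: the noise at that frequency is large.}
Let $f_i(s)$ be the expectation of $|w_i^{(k)}(z_0)|^2$ given $s_i=s$ and $a_i=d_i(s)$, where the superscript denotes the $k$-th derivative in $z$. The number $\pi_if_i$ is the value at $M_i$ of a continuous nonnegative function on $\M$ that is positive somewhere. So Assumption~\ref{as:population} gives $\sum_i\pi_if_i\ge N/C$ for large $N$. By Lemma~\ref{lem:moment} with $p=1$, and since $\E D\le CN^\alpha$,
\[
\sum_i\E\big[f_i(s_i)\bm1\{a_i=d_i(s_i)\}\big]\ge\sum_i\pi_if_i-C(\sqrt N+\E D)\ge N/C .
\]

Now use the orthogonality of martingale differences and \eqref{eq:taylor} with $p=k$:
\[
\E|Z_0|^2\ge\frac{N}{CT^{2k}}\sum_n\varphi^{(k)}(n/T)^2-\frac{CN}{T^{2k+1}} .
\]
Since $\varphi^{(k)}\not\equiv0$, the right side is at least $NT^{1-2k}/C$ for all $T\ge T_0$, where $T_0$ is a constant. The terms of $Z_0$ are bounded by $CT^{-k}\varpi_n$. Azuma's inequality, applied to real and imaginary parts, gives $\|Z_0\|_{L^4}\le C\sqrt N\,T^{1/2-k}$. By H\"older's inequality,
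\begin{equation}\label{eq:Zlower}
\E|Z_0|\ge\|Z_0\|_{L^2}^3\big/\|Z_0\|_{L^4}^2\ge\sqrt N\,T^{1/2-k}/C .
\end{equation}

\medskip\noindent\emph{Step 4: choice of $T$.}
Comparing \eqref{eq:Zupper} and \eqref{eq:Zlower}, we obtain for every $T\ge T_0$
\[
\G\ge C^{-1}\min\big\{NT^{-2k-1},\ \sqrt N\,T^{m-k-1/2}\big\}.
\]
If $\alpha=1/2$, take $T=T_0$ to get $\G\ge\sqrt N/C$. If $\alpha>1/2$, take $T=N^{1/(2m+2k+1)}$. Both terms in the minimum then equal $N^{2m/(2m+2k+1)}=N^\alpha$. The policy and its steady state were arbitrary, so $G_N-J_N^*\ge N^\alpha/C$. \qed

\end{document}
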